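\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{claim}{\textbf{Claim}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{\mathsf{tr}}
\DeclareMathOperator{\cov}{\mathsf{cov}}
\DeclareMathOperator{\Ent}{\mathsf{Ent}}

\begin{document}
\title{Minimax Rates for Log-Concave Density Estimation\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Log-concave densities are a basic model in nonparametric statistics and learning theory. Their known minimax rates concern a fixed dimension $d$, and give no information until the sample size $n$ is exponential in $d$. We determine the rates, up to lower-order factors, throughout the range between polynomial and exponential sample sizes. The optimal Wasserstein error is $\sqrt d/\log n$, up to a single factor $\log(ed/\log n)$ that becomes a constant at the top of the range. The optimal Kullback--Leibler error is $d/\log n$, up to the same factor and a further $e^{O(\sqrt{\log\log n})}$. No smoothness, symmetry or strong log-concavity is assumed. In particular, $\exp(\widetilde\Theta(\sqrt d))$ samples are necessary and sufficient for Wasserstein error one. The upper bounds rest on dimension-free estimates for the first two derivatives of the optimal transport map from a Gaussian to an arbitrary log-concave measure. The results concern sample size only, and our estimators are not computationally efficient.
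\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A density on $\R^d$ is log-concave if it has the form $e^{-V}$ with $V$ convex. The class contains Gaussians, uniform distributions on convex bodies, and the posteriors of many regression models, and it is closed under affine maps, marginalization and convolution. Estimating such a density from independent samples is a central problem of shape-constrained inference and of distribution learning \citep{cule2010,diakonikolas2017,samworth2018}.

For fixed $d$, the problem is well understood. When $d\ge2$, the minimax squared Hellinger risk is $n^{-2/(d+1)}$, up to logarithms and constants that depend on $d$ \citep{kim2016,kur2019}. This quantity starts to decrease only when $n$ is exponential in $d$, and work on higher dimensions has therefore imposed additional structure \citep{xu2021}.

The Hellinger distance, however, is bounded, and it cannot tell a mediocre estimate from a useless one. Generative models are usually judged by losses that grow with the dimension, such as the Wasserstein distance or the log loss per coordinate. For these losses there is a natural baseline. If the target is log-concave with identity covariance, then a fitted Gaussian has Wasserstein error $O(\sqrt d)$, and its Kullback--Leibler (KL) error is $O(d)$ by the slicing theorem \citep{bobkov2011,klartag2025}. How far can this baseline be improved with fewer than exponentially many samples? To our knowledge, the minimax rate in this regime has remained open for both losses.

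We answer this question. For $d^{C}\le n\le e^{cd}$, we show that
\[
\text{minimax Wasserstein error}\;\approx\;\frac{\sqrt d}{\log n},
\qquad
\text{minimax KL error}\;\approx\;\frac{d}{\log n},
\]
up to factors made explicit in Theorem~\ref{thm:main}. The main ingredient concerns the optimal transport map $T$ from the standard Gaussian to a log-concave measure $\mu$. Although $T$ need not be Lipschitz, its second derivative is controlled by the covariance alone:
\[
\E\big\|\nabla^2T(G)\big\|_{\mathsf{HS}}^2\le\frac12\tr\cov(\mu),\qquad G\sim\mathcal N(0,I_d).
\]
Consequently, a polynomial generator of degree $k$ reproduces $\mu$ with relative Wasserstein error $1/k$. A comparison in convex order then shows that the same polynomial determines a density with small KL error. Section~\ref{sec:main} states these results, and Section~\ref{sec:implications} derives their consequences for sample complexity and for estimating entropy and volume.

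\section{Problem set-up}

This section defines the estimation problem and the Gaussian representation on which the proofs are based. We write $|\cdot|$ for the Euclidean norm, $h(\mu)$ for differential entropy, and $W_1,W_2$ for the Wasserstein distances. The letters $C,c$ denote positive universal constants that may change from line to line.

\subsection{Log-concave density estimation}

Let $\mathcal L_d$ be the set of probability measures on $\R^d$ with a log-concave density. The KL divergence is affine invariant, so we study it over all of $\mathcal L_d$. The Wasserstein distances require a scale, and for them we use
\[
\mathcal W_d\coloneqq\big\{\mu\in\mathcal L_d:\ \E_{X\sim\mu}|X|^2\le d\big\}.
\]
An estimator maps $n$ independent samples from $\mu$ to a probability measure $\widehat\mu$. For a loss $\ell$ and a class $\mathcal P$, the minimax error is
\[
\mathcal R_n(\ell,\mathcal P)\coloneqq\inf\Big\{r:\ \text{some estimator has }\Prob\big(\ell(\mu,\widehat\mu)\le r\big)\ge\tfrac34\text{ for every }\mu\in\mathcal P\Big\}.
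\]
The KL loss is $\KL(\mu\,\|\,\widehat\mu)$, which is the excess log loss of $\widehat\mu$ on a fresh sample. The proofs also use the nearly isotropic class
\[
\mathcal F_d\coloneqq\big\{\mu\in\mathcal L_d:\ |\E_{X\sim\mu}X|\le1,\ \ \tfrac14I_d\preceq\cov(\mu)\preceq I_d\big\},
\]
and Borell's inequality $\E|X|^4\le C(\E|X|^2)^2$ for log-concave $X$.

\subsection{A Gaussian representation of the target\label{subsec:gaussian}}

Let $\gamma=\mathcal N(0,I_d)$ and $G\sim\gamma$, and put $\|F\|\coloneqq(\E|F(G)|^2)^{1/2}$. Each $\mu\in\mathcal L_d$ is the law of $T(G)$ for a unique gradient $T=\nabla\phi$ of a convex function \citep{brenier1991}. We call $T$ the \emph{Brenier map} of $\mu$, and we often omit the argument $G$ inside expectations. Let $T=\sum_{j\ge0}T_{[j]}$ be its Hermite expansion, and let $T_{\le k}$ be the part of degree at most $k$.

The Ornstein--Uhlenbeck semigroup $P_u$ multiplies $T_{[j]}$ by $e^{-uj}$. It is a Markov semigroup that preserves $\gamma$, and its generator is $\mathcal A=\Delta-x\cdot\nabla$. For vector fields $F,H$ with Jacobians $\nabla F,\nabla H$, we use the standard identities \citep{bakry2014}
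\begin{equation}\label{eq:ibp}
\nabla P_uF=e^{-u}P_u\nabla F,\qquad
\E\langle F,G\rangle=\E\tr\nabla F,\qquad
\E\langle F,\mathcal AH\rangle=-\E\tr\big(\nabla F\,\nabla H^\top\big).
\end{equation}

Call $\mu$ \emph{regular} if its density is $e^{-V}$ with $V$ smooth and $\alpha I_d\preceq\nabla^2V\preceq\beta I_d$ for some $0<\alpha\le\beta<\infty$. In that case $\phi$ is smooth \citep{cordero2019}, and the contraction theorem, applied to $T$ and to its inverse, gives $\beta^{-1/2}I_d\preceq\nabla T\preceq\alpha^{-1/2}I_d$ \citep{caffarelli2000,chewi2023}. None of our bounds will depend on $\alpha$ or $\beta$.

Every $\mu\in\mathcal L_d$ is a $W_2$-limit of regular measures with the same mean and covariance. To obtain them, convolve with $\mathcal N(0,\eta I_d)$, reweight by $e^{-\eta|x|^2}$, correct the first two moments by an affine map, and let $\eta\to0$. The Brenier maps converge in probability \citep[Corollary 5.23]{villani2009}. Since their norms also converge, they converge in $L^2(\gamma)$.

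\section{The minimax rates\label{sec:main}}

\subsection{Main results}

The upper bounds are expressed through
\[
\kappa\coloneqq\frac{\log n}{\log(ed/\log n)}.
\]
Up to a constant, this is the largest degree at which a polynomial in $d$ variables has at most $n$ coefficients. In the range considered below, it lies between $\log n/\log d$ and $\log n$.

\begin{theorem}\label{thm:main}
There are universal constants $C_0,c_0,C,c>0$ such that, whenever $d\ge2$ and $d^{C_0}\le n\le e^{c_0d}$,
\begin{subequations}
\begin{gather}
\frac{c\sqrt d}{\log n}\le\mathcal R_n(W_1,\mathcal W_d)\le\mathcal R_n(W_2,\mathcal W_d)\le\frac{C\sqrt d}{\kappa},\label{eq:rate-W}\\
\frac{cd}{\log n}\le\mathcal R_n(\KL,\mathcal L_d)\le\frac d\kappa\,e^{C\sqrt{\log\kappa}}.\label{eq:rate-KL}
\end{gather}
\end{subequations}
Both upper bounds are attained by estimators whose output is log-concave.
\end{theorem}

The proof appears in Section~\ref{sec:proof}. Three comments are in order. First, the two sides of \eqref{eq:rate-W} differ by a factor $O(\log(ed/\log n))$, so they match up to a constant when $\log n$ is proportional to $d$. Second, the lower bounds hold for all estimators, and already for Gaussians restricted to symmetric convex bodies. Symmetry and strong log-concavity therefore do not improve the exponents. Third, although a general log-concave density is discontinuous at the boundary of its support, \eqref{eq:rate-KL} concerns the target itself and not a smoothed version of it.

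\subsection{From transport maps to covers and packings}

Theorem~\ref{thm:main} follows from three propositions. The first bounds the derivatives of the Brenier map.

\begin{prop}\label{prop:brenier}
Let $T$ be the Brenier map of $\mu\in\mathcal L_d$.
\begin{enumerate}
\item[(a)] We have $\sum_{j\ge2}j(j-1)\|T_{[j]}\|^2\le\frac12\tr\cov(\mu)$. In particular, for every $k\ge1$,
\[
\|T-T_{\le k}\|^2\le\frac{\tr\cov(\mu)}{2k(k+1)}.
\]
\item[(b)] If $\mu$ is regular and $\cov(\mu)\preceq I_d$, then $\E\tr\big[(\nabla T)^p\big]\le d\,e^{10p^2}$ for every integer $p\ge2$.
\end{enumerate}
\end{prop}

We prove this in Appendix~\ref{app:brenier}. Part (a) yields a small cover of $\mathcal W_d$ in $W_2$. It does not directly give a cover in KL, because a small displacement can move mass outside the support of a density. The next proposition deals with this by placing $\mu$, approximately in convex order, between two measures that depend only on the smoothed map $P_sT$.

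\begin{prop}\label{prop:convex}
Let $\mu\in\mathcal F_d$ have mean $\bar x$ and Brenier map $T$. Let $p\ge4$ be an integer and $M\coloneqq e^{43p}$. For every $s\in[0,1]$ and every $\psi\in C^2(\R^d)$ with $0\preceq\nabla^2\psi\preceq\Lambda I_d$,
\begin{subequations}
\begin{gather}
\E\psi(P_sT)\le\E\psi(T)\le\E\psi(P_sT+MsG)+\Lambda de^{-p^2},\label{eq:sandwich}\\
\E\psi(\bar x+G/M)\le\E\psi(T)+\Lambda de^{-p^2}.\label{eq:inner}
\end{gather}
\end{subequations}
In \eqref{eq:sandwich}, the map $P_sT$ is evaluated at the same $G$ that appears in $MsG$.
\end{prop}

This is proved in Appendix~\ref{app:convex}. Inequality \eqref{eq:sandwich} says that the displacement $MsG$ makes up for what smoothing removes. Inequality \eqref{eq:inner} lets us absorb this displacement into a dilation by $1+M^2s$, which costs at most $M^2sd$ in log loss.

The last proposition, proved in Appendix~\ref{app:packing}, supplies the hard instances.

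\begin{prop}\label{prop:packing}
Suppose that $a$ and $d/a^2$ exceed a sufficiently large universal constant. Then there are an integer $m$ with $\max\{12,cd/a^2\}\le m\le d$, a probability measure $\nu$, and measures $\mu_1,\ldots,\mu_Q\in\mathcal W_d$ with supports $K_1,\ldots,K_Q$, such that $Q\ge\exp(e^{a^2/16}/4)/(4d)$, each $\mu_i\le e^d\nu$, and
\[
W_1(\mu_i,\mu_j)\ge\frac{\sqrt m}{6a}\qquad\text{and}\qquad\mu_i(K_j)\le2^{-m}\qquad\text{for all }i<j.
\]
\end{prop}

\subsection{Comparison with other results}

The bounds of \citet{kim2016}, \citet{diakonikolas2017} and \citet{kur2019}, like the Wasserstein rates for smooth densities of \citet{nilesweed2022}, decay as $n^{-O(1/d)}$. They describe the regime that begins where ours ends. A recent preprint \citep{separation2026} also studies growing dimension, with the different aim of separating the cost of learning a law from the cost of learning its score.

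The closest work in our regime is \citet{bizeul2025a}, on regression of Lipschitz functions under a log-concave design. When the design admits polynomial approximation at the Gaussian rate, they obtain the minimax root-mean-square error $\sqrt{\log d/\log n}$ over a wide range of subexponential sample sizes. \citet{bizeul2026} proves this approximation property for strongly log-concave measures. For a strongly log-concave target, the Brenier map is Lipschitz, and approximating it as a Lipschitz function leads to a relative Wasserstein error of the same order $\sqrt{\log d/\log n}$. The relative error in \eqref{eq:rate-W} is at most of the order of its \emph{square}. It holds for every log-concave target, and its exponent cannot be improved.

Several of our tools have precedents. The twice-differentiated Monge--Amp\`ere equation underlies the contraction theorem. Its integrated forms were developed by \citet{kolesnikov2013} and \citet{klartag2015}, and \eqref{eq:master} below is of this type. Combining it with the symmetry of third derivatives and a Poincar\'e inequality, as we do for Proposition~\ref{prop:brenier}(a), parallels an argument for moment maps in \citet{chen2026}, which we cite from memory and do not rely on. Part (b) adds a matrix logarithmic Sobolev inequality; see \citet{chen2014} for matrix entropies. Inequality \eqref{eq:inner} is a dimension-free approximate relative of the comparison between log-concave and Gaussian vectors in \citet{bizeul2025b}. Its proof builds a Stein kernel from a transport map, as in \citet{mikulincer2024}. These estimates are strong enough to recover the slicing bound and the almost constant isoperimetric bound of \citet{chen2021}; we neither use those results nor claim them as new. Finally, bodies cut out by random slabs or caps go back to \citet{nazarov2003}, and \citet{eldan2011} used random deletions from a ball to prove a lower bound for volume estimation.

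\section{Implications\label{sec:implications}}

We now restate Theorem~\ref{thm:main} in terms of sample size, and record a consequence of its proof for estimating functionals.

\subsection{Determining the sample complexity}

Let $n^\star(\epsilon)$ be the number of samples needed for $W_2$ error $\epsilon\sqrt d$ over $\mathcal W_d$. For $C/d\le\epsilon\le c/\log d$, inverting \eqref{eq:rate-W} gives
\[
\frac c\epsilon\le\log n^\star(\epsilon)\le\frac{C\log(e\epsilon d)}{\epsilon}.
\]
Thus Wasserstein error one takes $\exp(\widetilde\Theta(\sqrt d))$ samples, and error $C/\sqrt d$ takes $\exp(\Theta(d))$. Similarly, \eqref{eq:rate-KL} shows that for each fixed $\alpha\in(0,1)$, KL error $d^\alpha$ takes $\exp(d^{1-\alpha+o(1)})$ samples. At the other end of the range, for a fixed $\epsilon$ and large $d$, Wasserstein error $\epsilon\sqrt d$ is achievable with $d^{O(1/\epsilon)}$ samples.

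\subsection{Estimating entropy and volume radius}

The KL estimator in Section~\ref{sec:proof} also returns $h(\mu)$ to within $d\kappa^{-1}e^{C\sqrt{\log\kappa}}$. If $\mu$ is uniform on a convex body $K$, then $h(\mu)=\log\mathsf{vol}(K)$. Hence $n$ random points determine the volume radius $\mathsf{vol}(K)^{1/d}$ up to a factor $1+\kappa^{-1+o(1)}$ as $\kappa\to\infty$. \citet{eldan2011} asked about the volume radius after showing that polynomially many points do not determine the volume. We do not claim that our rate is optimal for this single functional.

\section{Proof of Theorem~\ref{thm:main}\label{sec:proof}}

Set $k\coloneqq\lfloor c_1\kappa\rfloor$, with $c_1$ a universal constant so small that $\binom{d+k}{k}\le(2ed/k)^k\le\sqrt n$. The polynomial maps from $\R^d$ to $\R^d$ of degree at most $k$ form a space of dimension $D\coloneqq d\binom{d+k}k$. Since $k\le d$, a large enough $C_0$ ensures that $k$ exceeds any given universal constant and that
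\begin{equation}\label{eq:n-large}
n\ge Ck^7D+Cd^2.
\end{equation}
We will estimate means by the median-of-means method \citep{lugosi2019}. Given $N$ functions with standard deviation at most $\sigma$ under $\mu$, and $n\ge C\log(2N)$ samples, it estimates all of their means to within $C\sigma\sqrt{\log(2N)/n}$ with probability at least $0.9$.

For $X\sim\mu$ and an independent $Z\sim\gamma$, let $\mu_t$ be the law of $X_t\coloneqq X+\sqrt tZ$, and write its density as $e^{-V_t}$. We use the standard formulas for the score and its Jacobian (see, e.g., the proof of Claim 2 in \citealp{li2024}):
\begin{equation}\label{eq:score}
\nabla V_t(X_t)=\frac{\E[Z\mid X_t]}{\sqrt t},\qquad
0\preceq\nabla^2V_t(X_t)=\frac{I_d-\cov(Z\mid X_t)}{t}\preceq\frac{I_d}{t}.
\end{equation}
The lower bound holds because $\mu_t$ is log-concave. We also need two claims, which are proved at the end of the section.

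\begin{claim}\label{claim:test}
Let $\mu',\mu''\in\mathcal W_d$ and $w=W_2(\mu',\mu'')$. There is a function $f$ with $2$-Lipschitz gradient such that $|\int f\,\dd\mu'-\int f\,\dd\mu''|\ge w^2/2$, and such that $\nabla f$ has norm at most $2w$ in both $L^2(\mu')$ and $L^2(\mu'')$.
\end{claim}

\begin{claim}\label{claim:entropy}
For $\mu\in\mathcal F_d$ and $0<t\le e^{-16}$, we have $h(\mu_t)-h(\mu)\le d\sqrt t\,e^{C\sqrt{\log(1/t)}}$.
\end{claim}

\paragraph{Upper bounding the Wasserstein error.}
Put $\epsilon\coloneqq3\sqrt d/k$, and let $\mu^1,\ldots,\mu^N$ be a maximal $\epsilon$-separated subset of $(\mathcal W_d,W_2)$, with Brenier maps $T^i$. For $i\ne j$, Proposition~\ref{prop:brenier}(a) gives
\[
\big\|T^i_{\le k}-T^j_{\le k}\big\|\ge\|T^i-T^j\|-\frac{\sqrt{2d}}k\ge\frac{\sqrt d}k.
\]
These polynomials lie in a $D$-dimensional ball of radius $\sqrt d$, so a volume comparison shows that $N\le(3k)^D$.

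For each pair $\{i,j\}$, let $w_{ij}\coloneqq W_2(\mu^i,\mu^j)\in[\epsilon,2\sqrt d]$, take $f$ from Claim~\ref{claim:test}, and put $f_{ij}=f_{ji}\coloneqq f/w_{ij}$. The claim implies $|\nabla f(0)|\le2w_{ij}+2\sqrt d\le6\sqrt d$. Hence $|f(x)-f(0)|\le6\sqrt d|x|+|x|^2$, and $f_{ij}$ has standard deviation at most $Cd/\epsilon$ under any $\mu\in\mathcal W_d$. By \eqref{eq:n-large}, with probability at least $0.9$ we obtain estimates $\widehat f_{ij}=\widehat f_{ji}$ within $\epsilon$ of every $\int f_{ij}\,\dd\mu$. The estimator returns the measure $\mu^i$ that minimizes
\[
S_i\coloneqq\max_{j\ne i}\Big|\widehat f_{ij}-\int f_{ij}\,\dd\mu^i\Big|.
\]
By maximality, some $l$ has $W_2(\mu,\mu^l)\le\epsilon$. A Taylor expansion along an optimal coupling shows that for all $j\neq l$,
\[
\Big|\int f_{lj}\,\dd\mu-\int f_{lj}\,\dd\mu^l\Big|\le\frac{2w_{lj}\epsilon+\epsilon^2}{w_{lj}}\le3\epsilon,
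\]
so $S_l\le4\epsilon$. If the selected index is $i\ne l$, then $w_{il}/2\le S_i+S_l\le8\epsilon$. In all cases $W_2(\mu,\mu^i)\le17\epsilon$, which proves the upper bound in \eqref{eq:rate-W}.

\paragraph{Upper bounding the KL error.}
Let $\widehat x$ and $\widehat\Sigma$ be the empirical mean and covariance of the first half of the sample. In coordinates where $\mu$ is isotropic, Borell's inequality gives $\E|\widehat x|^2+\E\|\widehat\Sigma-I_d\|_{\mathsf{HS}}^2\le Cd^2/n$. So with probability at least $0.9$, the map $x\mapsto(2\widehat\Sigma)^{-1/2}(x-\widehat x)$ sends $\mu$ into $\mathcal F_d$. By affine invariance, it suffices to treat $\mu\in\mathcal F_d$ using the second half.

Choose the parameters
\[
t\coloneqq k^{-2},\qquad s\coloneqq\frac{3\log k}k,\qquad p\coloneqq\big\lceil\sqrt{3\log k}\,\big\rceil,\qquad M\coloneqq e^{43p},\qquad\delta\coloneqq M^2s.
\]
Since $k$ is large, we have $p\ge4$, $t\le e^{-16}$ and $\delta\le1$. Given $\mu'\in\mathcal F_d$ with mean $\bar x'$, Brenier map $T'$ and smoothed potential $V'_t$, define
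\[
\psi_{\mu'}(y)\coloneqq V'_t\Big(\bar x'+\frac{y-\bar x'}{1+\delta}\Big)+d\log(1+\delta).
\]
Then $q_{\mu'}\coloneqq e^{-\psi_{\mu'}}$ is a log-concave probability density, namely a dilation of $\mu'_t$. By \eqref{eq:score}, the field $\nabla V'_t$ is $k^2$-Lipschitz and has mean zero under $\mu'_t$. It follows that
\begin{equation}\label{eq:psi}
0\preceq\nabla^2\psi_{\mu'}\preceq k^2I_d\qquad\text{and}\qquad|\nabla\psi_{\mu'}(y)|\le k^2\big(|y|+3\sqrt d\big).
\end{equation}

Suppose that the Brenier map $T$ of $\mu$ satisfies $\|T_{\le k}-T'_{\le k}\|\le k^{-3}\sqrt d$. Since $e^{-sk}=k^{-3}$, we have
\begin{equation}\label{eq:close}
\|P_sT-P_sT'\|\le3k^{-3}\sqrt d.
\end{equation}
With $\psi=\psi_{\mu'}$ and $\varepsilon_k\coloneqq k^{-1}e^{C\sqrt{\log k}}$, we obtain
\begin{align}
\E\psi(T)&\overset{\text{(i)}}{\le}\E\psi(P_sT+MsG)+\frac dk
\overset{\text{(ii)}}{\le}\E\psi(P_sT'+MsG)+\frac{Cd}k\nonumber\\
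&\overset{\text{(iii)}}{\le}\frac{1}{1+\delta}\E V'_t(P_sT')+\frac{\delta}{1+\delta}\E V'_t\Big(\bar x'+\frac GM\Big)+\delta d+\frac{Cd}k\nonumber\\
&\overset{\text{(iv)}}{\le}\E V'_t(T')+\delta d+\frac{Cd}k
\overset{\text{(v)}}{\le}h(\mu')+\varepsilon_kd.\label{eq:cross}
\end{align}
Step (i) is \eqref{eq:sandwich} with $\Lambda=k^2$ and $e^{-p^2}\le k^{-3}$. Step (ii) combines \eqref{eq:psi} and \eqref{eq:close} with the Cauchy--Schwarz inequality; both arguments of $\psi$ have norm $O(\sqrt d)$ because $Ms\le1$. Step (iii) uses the convexity of $V'_t$ and the identity
\[
\bar x'+\frac{P_sT'+MsG-\bar x'}{1+\delta}=\frac1{1+\delta}P_sT'+\frac\delta{1+\delta}\Big(\bar x'+\frac GM\Big).
\]
Step (iv) applies the first inequality of \eqref{eq:sandwich}, and \eqref{eq:inner}, to $\mu'$. Step (v) uses Jensen's inequality $\E V'_t(T')\le\E V'_t(T'+\sqrt tZ)=h(\mu'_t)$, followed by Claim~\ref{claim:entropy}.

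Inequality \eqref{eq:cross} reads $\KL(\mu\,\|\,q_{\mu'})\le h(\mu')-h(\mu)+\varepsilon_kd$. Its hypothesis is symmetric in $\mu$ and $\mu'$. Exchanging them and using $\KL\ge0$ gives $h(\mu')-h(\mu)\le\varepsilon_kd$, and therefore
\begin{equation}\label{eq:cover}
\KL(\mu\,\|\,q_{\mu'})\le2\varepsilon_kd.
\end{equation}

Now take $\mu^1,\ldots,\mu^N\in\mathcal F_d$ whose polynomials $T^i_{\le k}$ form a maximal $k^{-3}\sqrt d$-separated set. These polynomials have norm at most $2\sqrt d$, so $N\le(5k^3)^D$. By \eqref{eq:psi}, each $\psi_{\mu^i}$ has standard deviation at most $Ck^2d$ under $\mu$. By \eqref{eq:n-large}, with probability at least $0.9$ we can estimate all the numbers
\[
\int\psi_{\mu^i}\,\dd\mu=h(\mu)+\KL(\mu\,\|\,q_{\mu^i})
\]
to within $d/k$. Return the density $q_{\mu^i}$ with the smallest estimate. By \eqref{eq:cover}, its KL error is at most $2\varepsilon_kd+2d/k$, which proves the upper bound in \eqref{eq:rate-KL}. The smallest estimate itself lies within $3\varepsilon_kd$ of $h(\mu)$, and undoing the affine map changes the entropy by a known amount.

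\paragraph{Lower bounding both errors.}
Apply Proposition~\ref{prop:packing} with $a^2=64\log n$, which is allowed when $C_0$ is large and $c_0$ is small. Then $Q\ge e^{n^4/4}/(4d)$. Fix any probability measure $q$. By the triangle inequality, at most one index has $W_1(\mu_i,q)<\sqrt m/(12a)$.

Also, fewer than $2^{m-1}$ indices have $\KL(\mu_i\,\|\,q)<m/4$. To see this, let $J$ be any set of $2^{m-1}$ indices. The sets $A_i\coloneqq K_i\setminus\bigcup_{j\in J,\,j>i}K_j$ for $i\in J$ are disjoint, and $\mu_i(A_i)\ge1/2$. One of them has $q(A_i)\le2^{1-m}$, and for that index the data processing inequality gives
\[
\KL(\mu_i\,\|\,q)\ge\mu_i(A_i)\log\frac1{q(A_i)}-\log2\ge\frac{m-3}2\log2\ge\frac m4.
\]

Fix an estimator and one of the two losses. Let $E_i$ be the event that the loss of its output with respect to $\mu_i$ is below the corresponding threshold. At most $2^m$ of these events occur at once. Since $\mu_i\le e^d\nu$,
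\[
\frac1Q\sum_{i=1}^Q\mu_i^{\otimes n}(E_i)\le\frac{e^{nd}}Q\sum_{i=1}^Q\nu^{\otimes n}(E_i)\le\frac{e^{nd}2^m}Q<\frac34.
\]
The thresholds satisfy $\sqrt m/(12a)\ge c\sqrt d/\log n$ and $m/4\ge cd/\log n$. This completes the proof of the theorem.

\paragraph{Proof of Claim~\ref{claim:test}.}
Let $\varphi$ be a closed convex function whose gradient transports $\mu'$ optimally to $\mu''$, and define
\[
f(z)\coloneqq\inf_x\Big\{\varphi(x)+\frac12|2z-x|^2\Big\}-|z|^2.
\]
The infimum is a Moreau envelope evaluated at $2z$, so it is convex with $4$-Lipschitz gradient. Hence $\nabla f$ is $2$-Lipschitz. If $y=\nabla\varphi(x)$ and $z=(x+y)/2$, then the infimum is attained at $x$, and $\nabla f(z)=y-x$. Expanding around $z$ gives
\[
f(y)-f(x)\ge\frac12|y-x|^2\qquad\text{and}\qquad\max\{|\nabla f(x)|,|\nabla f(y)|\}\le2|y-x|.
\]
The claim follows by integrating over $x\sim\mu'$.

\paragraph{Proof of Claim~\ref{claim:entropy}.}
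De Bruijn's identity \citep{barron1986} states that $h(\mu_t)-h(\mu)=\frac12\int_0^tJ_u\,\dd u$, where $J_u\coloneqq\E|\nabla V_u(X_u)|^2$. Fix $u\le t$, let $\bar x$ be the mean of $\mu$, and take $p=\lceil\sqrt{\log(1/u)}\rceil$ and $M=e^{43p}$. Then
\begin{align*}
\frac{\sqrt u}MJ_u-d&\overset{\text{(i)}}{=}\E\Big\langle\nabla V_u(X_u),\ \bar x+\frac ZM-X_u\Big\rangle
\overset{\text{(ii)}}{\le}\E V_u\Big(\bar x+\frac ZM\Big)-\E V_u(X_u)\\
&\overset{\text{(iii)}}{\le}\E V_u(X)-\E V_u(X_u)+d\overset{\text{(iv)}}{\le}d.
\end{align*}
Step (i) uses \eqref{eq:score} and the integration by parts $\E\langle\nabla V_u(X_u),X_u-\bar x\rangle=d$. Steps (ii) and (iv) use the convexity of $V_u$, and step (iii) is \eqref{eq:inner} with $\Lambda=1/u$. Thus $J_u\le2du^{-1/2}e^{86\sqrt{\log(1/u)}}$. Substituting $u=tv$ and using the subadditivity of the square root, we get
\[
h(\mu_t)-h(\mu)\le d\sqrt t\,e^{86\sqrt{\log(1/t)}}\int_0^1v^{-1/2}e^{86\sqrt{\log(1/v)}}\,\dd v.
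\]
The last integral is a finite universal constant.

\section{Discussion}

We have shown that between polynomial and exponential sample sizes, the optimal error per coordinate for log-concave density estimation behaves like $1/\log n$, both in Wasserstein distance and in KL divergence. The low-degree part of the Brenier map carries enough information to achieve this rate, and Gaussians cut by random slabs show that no estimator improves on it.

Two gaps remain. The factor $\log(ed/\log n)$ reflects the difference between counting polynomials and counting slabs, and we do not know its true size. The factor $e^{C\sqrt{\log\kappa}}$ in \eqref{eq:rate-KL} comes mainly from the growth in $p$ of Proposition~\ref{prop:brenier}(b), which is probably not optimal. Separately, our estimators search over a finite cover, and it is open whether the same rates can be reached in time polynomial in $n$.

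\appendix

\section{Proof of Proposition~\ref{prop:brenier}\label{app:brenier}}

By the approximation in Section~\ref{subsec:gaussian} and Fatou's lemma, we may assume in part (a), as in part (b), that $\mu$ is regular with density $e^{-V}$. Write $\Phi\coloneqq\nabla T=\nabla^2\phi$. At each point, let $\lambda_1,\ldots,\lambda_d>0$ be the eigenvalues of $\Phi$, and let $\phi_{ijl}$ be the third derivatives of $\phi$ in a corresponding orthonormal eigenbasis. They are symmetric in all three indices. For an integer $p\ge2$, put
\[
\theta_{ij}\coloneqq\sum_{r=0}^{p-1}\lambda_i^r\lambda_j^{p-1-r},\qquad\text{so that}\qquad\big(\partial_l(\Phi^p)\big)_{ij}=\theta_{ij}\phi_{ijl}.
\]

\paragraph{Integrating the Monge--Amp\`ere equation.}
The change of variables formula reads $\log\det\Phi(x)=V(T(x))-|x|^2/2-\frac d2\log(2\pi)$. Define
\[
Lf\coloneqq\tr(\Phi^{-1}\nabla^2f)-\langle\nabla V(T),\nabla f\rangle.
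\]
Differentiating the formula once gives $\nabla\log\det\Phi=\Phi\nabla V(T)-x$. By the symmetry of third derivatives, the row-wise divergence of $\Phi^{-1}$ equals $-\Phi^{-1}\nabla\log\det\Phi$. These two facts show that
\[
Lf=e^{|x|^2/2}\,\mathsf{div}\big(e^{-|x|^2/2}\Phi^{-1}\nabla f\big),
\]
so $L$ is symmetric with respect to $\gamma$. Differentiating a second time gives, entrywise,
\[
L\Phi=\Gamma+\Phi\,\nabla^2V(T)\,\Phi-I_d,\qquad\text{where}\qquad\Gamma_{ij}\coloneqq\tr\big(\Phi^{-1}\partial_i\Phi\,\Phi^{-1}\partial_j\Phi\big).
\]
Let $U\coloneqq\tr(\Phi^{p+1})/(p+1)$. The chain rule and $\nabla^2V\succeq0$ yield
\[
LU=\tr(\Phi^pL\Phi)+\sum_{i,j,l}\frac{\theta_{ij}}{\lambda_l}\phi_{ijl}^2
\ge\sum_{i,j,l}\Big(\frac{\lambda_i^p}{\lambda_j\lambda_l}+\frac{\theta_{ij}}{\lambda_l}\Big)\phi_{ijl}^2-\tr\Phi^p.
\]
Take a smooth compactly supported $\chi:\R^d\to[0,1]$ equal to one on the unit ball, and let $\chi_R\coloneqq\chi(\cdot/R)$. Regularity implies that $U$ and $\Phi^{-1}$ are bounded and that $\nabla V(T)$ grows at most linearly. So $L\chi_R$ is bounded uniformly in $R\ge1$, and it vanishes on $\{|x|<R\}$. Hence $\E[\chi_RLU]=\E[U\,L\chi_R]\to0$, and Fatou's lemma gives
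\begin{equation}\label{eq:master}
\E\sum_{i,j,l}\Big(\frac{\lambda_i^p}{\lambda_j\lambda_l}+\frac{\theta_{ij}}{\lambda_l}\Big)\phi_{ijl}^2\le\E\tr\Phi^p.
\end{equation}

\paragraph{Proof of part (a).}
For $p=2$, the weight in \eqref{eq:master} is $\lambda_i^2/(\lambda_j\lambda_l)+\lambda_i/\lambda_l+\lambda_j/\lambda_l$. Since $\phi_{ijl}$ is symmetric, we may average this weight over the permutations of $(i,j,l)$. Each of its three terms has geometric mean one over these permutations, so the average is at least $3$. Thus
\[
3\,\E\|\nabla^2T\|_{\mathsf{HS}}^2\le\E\|\nabla T\|_{\mathsf{HS}}^2<\infty.
\]
With $a_j\coloneqq\|T_{[j]}\|^2$, this reads
\[
3\sum_{j\ge2}j(j-1)a_j\le\sum_{j\ge1}ja_j\le a_1+\sum_{j\ge2}j(j-1)a_j.
\]
Part (a) follows because $a_1\le\sum_{j\ge1}a_j=\tr\cov(\mu)$.

\paragraph{Proof of part (b).}
For a positive definite matrix field $\rho$, let $\Ent(\rho)\coloneqq\E\tr(\rho\log\rho)-\tr(\E\rho\,\log\E\rho)$. We bound $\Ent(\Phi^p)$ from both sides, using the following claim.

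\begin{claim}\label{claim:lsi}
If $\rho$ is smooth, $\rho$ and $\rho^{-1}$ are bounded, and $\nabla\rho\in L^2(\gamma)$, then
\[
\Ent(\rho)\le\frac12\sum_l\E\tr(\partial_l\rho\;\partial_l\log\rho).
\]
\end{claim}

The claim applies to $\rho=\Phi^p$ by part (a). Reading difference quotients as derivatives when $\lambda_i=\lambda_j$, we get
\begin{align}
\Ent(\Phi^p)&\le\frac p2\,\E\sum_{i,j,l}\theta_{ij}\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}\phi_{ijl}^2
\overset{\text{(i)}}{\le}\frac p2\,\E\sum_{i,j,l}\frac{\theta_{ij}}{\lambda_i}\phi_{ijl}^2\nonumber\\
&\overset{\text{(ii)}}{\le}\frac p2\,\E\sum_{i,j,l}\frac{\theta_{ij}}{\lambda_l}\phi_{ijl}^2
\overset{\text{(iii)}}{\le}\frac p2\,\E\tr\Phi^p.\label{eq:ent-upper}
\end{align}
Step (i) bounds the quotient by $(\lambda_i^{-1}+\lambda_j^{-1})/2$ and uses the symmetry in $i,j$. For step (ii), exchanging $i$ and $l$ shows that the difference of the two sums is
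\[
\frac12\sum_{i,j,l}(\theta_{ij}-\theta_{lj})\Big(\frac1{\lambda_l}-\frac1{\lambda_i}\Big)\phi_{ijl}^2,
\]
and each term is nonnegative because $\theta_{ij}$ increases with $\lambda_i$. Step (iii) is \eqref{eq:master}.

For the other direction, note that $\E\Phi\preceq I_d$. Indeed, for a unit vector $v$, Gaussian integration by parts shows that $v^\top(\E\Phi)v$ is the covariance of $\langle v,T\rangle$ and $\langle v,G\rangle$, which is at most one. Let $\Pi_0$ be the spectral projector of $\Phi$ for $(0,1]$, and for $r\ge1$ let $\Pi_r$ be the one for $(e^{r-1},e^r]$. Put $B_r\coloneqq\E[\Phi^p\Pi_r]$ and $b_r\coloneqq\tr B_r$. Only finitely many of these are nonzero, and
\[
B_r\preceq e^{r(p-1)}\E\Phi\preceq e^{r(p-1)}I_d.
\]
Write $\E\Phi^p=\sum_{r\ge0}2^{-r-1}(2^{r+1}B_r)$. The convexity of $B\mapsto\tr(B\log B)$ gives
\[
\tr(\E\Phi^p\,\log\E\Phi^p)\le\sum_{r\ge0}b_r\big[r(p-1)+(r+1)\log2\big].
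\]
Since $x\log x\ge-1$, we also have $\E\tr(\Phi^p\log\Phi^p)\ge\sum_{r\ge0}b_rp(r-1)-d$. Combining these two bounds with \eqref{eq:ent-upper}, and using $1-\log2\ge0.3$ and $p\ge2$, we find
\[
\sum_{r\ge0}b_r(0.3r-2p)\le d.
\]
The coefficient of $b_r$ is at least $1$ when $r\ge9p$, and at least $-2p$ otherwise. Moreover, $\sum_{r<9p}b_r\le de^{9p^2}$. Therefore
\[
\E\tr\Phi^p=\sum_{r\ge0}b_r\le d+(2p+1)de^{9p^2}\le de^{10p^2}.
\]

\paragraph{Proof of Claim~\ref{claim:lsi}.}
For $A\succ0$ and symmetric $Y$, let
\[
\mathcal J(A,Y)\coloneqq\int_0^\infty\tr\big[Y(A+rI_d)^{-1}Y(A+rI_d)^{-1}\big]\,\dd r,
\]
so that $\mathcal J(\rho,\partial_l\rho)=\tr(\partial_l\rho\,\partial_l\log\rho)$. This function is quadratic in $Y$ and jointly convex in $(A,Y)$ \citep{lieb1973}. Differentiating $\E\tr(P_u\rho\log P_u\rho)$ in $u$, and then using \eqref{eq:ibp} and Jensen's inequality, we obtain
\[
\Ent(\rho)=\int_0^\infty\sum_l\E\,\mathcal J\big(P_u\rho,\,e^{-u}P_u\partial_l\rho\big)\,\dd u\le\int_0^\infty e^{-2u}\,\dd u\;\sum_l\E\,\mathcal J(\rho,\partial_l\rho).
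\]

\section{Proof of Proposition~\ref{prop:convex}\label{app:convex}}

Every term in the statement is continuous in $T\in L^2(\gamma)$, so we may assume that $\mu$ is regular. Put $\Phi\coloneqq\nabla T$ and $\Phi_u\coloneqq\nabla P_uT=e^{-u}P_u\Phi\succeq0$. For a random matrix $A$, write $\|A\|_{(q)}$ for the $q$th root of the expected sum of the $q$th powers of its singular values. Jensen's inequality and Proposition~\ref{prop:brenier}(b) give, for integers $q\ge2$,
\begin{equation}\label{eq:moments}
\|\Phi_u\|_{(q)}\le e^{-u}d^{1/q}e^{10q}.
\end{equation}

\paragraph{Proof of \eqref{eq:sandwich}.}
The first inequality is Jensen's. For the second, let $R_u(x)\coloneqq P_uT(x)+Mux$. Then $\partial_uR_u=\mathcal AP_uT+Mx$ and $\nabla R_u=\Phi_u+MuI_d$, so \eqref{eq:ibp} gives
\[
\frac{\dd}{\dd u}\E\psi(R_u)=\E\tr\big[\nabla^2\psi(R_u)\,(\Phi_u+MuI_d)(MI_d-\Phi_u)\big].
\]
The last two factors commute. An eigenvalue $\lambda$ of $\Phi_u$ contributes the eigenvalue $(\lambda+Mu)(M-\lambda)$ to their product. This is nonnegative when $\lambda\le M$. When $\lambda>M$ and $u\le1$, it is at least $-\lambda^2\ge-M^{2-p}\lambda^p$. By \eqref{eq:moments}, the derivative is therefore at least
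\[
-\Lambda M^{2-p}de^{10p^2}\ge-\Lambda de^{-p^2}.
\]
Integrating over $u\in[0,s]$ finishes the proof.

\paragraph{Proof of \eqref{eq:inner}.}
Let $\overline\Phi\coloneqq\int_0^\infty\Phi_u\,\dd u$ and $\tau\coloneqq(\Phi\overline\Phi+\overline\Phi\Phi)/2$. Since $T-\bar x=-\mathcal A\int_0^\infty(P_uT-\bar x)\,\dd u$, identity \eqref{eq:ibp} shows that every $f\in C^2$ with bounded Hessian satisfies
\begin{equation}\label{eq:stein}
\E\langle\nabla f(T),T-\bar x\rangle=\E\tr\big[\nabla^2f(T)\,\tau\big].
\end{equation}
Taking $f$ quadratic gives $\E\tau=\cov(\mu)\succeq I_d/4$. H\"older's inequality and \eqref{eq:moments} give
\[
\|\tau\|_{(p)}\le\|\Phi\|_{(2p)}\|\overline\Phi\|_{(2p)}\le d^{1/p}e^{40p}.
\]

Take $r\coloneqq\lceil e^{84p}\rceil$ independent copies $G_i$ of $G$, and define
\[
Y\coloneqq\frac1{\sqrt r}\sum_{i=1}^r\big(T(G_i)-\bar x\big),\qquad\Xi\coloneqq\frac1r\sum_{i=1}^r\big(\tau(G_i)-\E\tau\big).
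\]
Independent centered random matrices obey $\|\sum_iA_i\|_{(p)}^2\le(p-1)\sum_i\|A_i\|_{(p)}^2$ for $p\ge2$ \citep{ricard2016}. Hence
\[
8\|\Xi\|_{(p)}\le16\sqrt{p/r}\;d^{1/p}e^{40p}\le d^{1/p}e^{-p}.
\]
Let $f(y)\coloneqq\psi(\bar x+y/\sqrt r)$ and $Y_v\coloneqq\sqrt v\,Y+\sqrt{(1-v)/8}\,Z$, with $Z\sim\gamma$ independent of the $G_i$. Then
\[
\frac{\dd}{\dd v}\E f(Y_v)\overset{\text{(i)}}{=}\frac12\E\tr\Big[\nabla^2f(Y_v)\Big(\E\tau+\Xi-\frac{I_d}8\Big)\Big]
\overset{\text{(ii)}}{\ge}-\Lambda\,8^p\|\Xi\|_{(p)}^p\ge-\Lambda de^{-p^2}.
\]
Step (i) applies \eqref{eq:stein} in each $G_i$ and Gaussian integration by parts in $Z$. Step (ii) uses $0\preceq\nabla^2f\preceq\Lambda I_d$, the bound $\E\tau\succeq I_d/4$, and the scalar inequality $1/8+\xi\ge-|8\xi|^p$. Integrating in $v$ and using the convexity of $\psi$, we arrive at
\[
\E\psi\Big(\bar x+\frac Z{\sqrt{8r}}\Big)\le\E\psi\Big(\frac1r\sum_{i=1}^rT(G_i)\Big)+\Lambda de^{-p^2}\le\E\psi(T)+\Lambda de^{-p^2}.
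\]
Finally, $M\ge\sqrt{8r}$, and $\E\psi(\bar x+\sigma Z)$ is nondecreasing in $\sigma\ge0$ because it is even and convex in $\sigma$.

\section{Proof of Proposition~\ref{prop:packing}\label{app:packing}}

Let $\zeta\coloneqq d/a^2$. Let $\nu$ have density proportional to $e^{-|x|^2/4}$ on the ball $B\coloneqq\{|x|\le\sqrt d\}$, and write $\nu_A$ for $\nu$ conditioned on a set $A$. We use two properties of this measure. First, rescaling the integral by $1-a^{-2}$ gives
\begin{equation}\label{eq:shell}
\nu\big((1-a^{-2})B\big)\le(1-a^{-2})^de^{\zeta/2}\le e^{-\zeta/2}.
\end{equation}
Second, if $A$ is symmetric and convex, then $\nu_A$ is centered and $\frac12$-strongly log-concave. The Gaussian concentration inequality for such measures \citep{bakry2014} implies
\begin{equation}\label{eq:one-slab}
\nu_A\big(|\langle v,x\rangle|>a\big)\le b\coloneqq2e^{-a^2/16}\le\frac12\qquad\text{whenever }|v|\le2.
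\end{equation}

For a standard normal $\xi$, set
\[
\omega\coloneqq\Prob(|\xi|>a),\qquad N\coloneqq\lceil400/\omega\rceil\le e^{a^2},\qquad m\coloneqq\lfloor\zeta/13000\rfloor.
\]
A \emph{block} consists of $N$ independent vectors $v_1,\ldots,v_N\sim\mathcal N(0,I_d/d)$. It defines the symmetric convex sets
\[
H\coloneqq\Big\{x:\max_j|\langle v_j,x\rangle|\le a\Big\}\ \subseteq\ H^+\coloneqq\Big\{x:\max_j|\langle v_j,x\rangle|\le a+\frac1a\Big\}.
\]
The next claim says that a block almost always removes half of any set that is not too small. We prove it last.

\begin{claim}\label{claim:block}
If $A$ is a fixed symmetric convex set with $\nu(A)\ge e^{-\zeta/4}$, then $\nu_A(H^+)\le1/2$ with probability at least $1-e^{-1/(2b)}$.
\end{claim}

\paragraph{Constructing one body.}
Draw $m$ independent blocks, and let $K\coloneqq B\cap H_1\cap\cdots\cap H_m$. Call the draw \emph{good} if the following conditions hold.
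\begin{itemize}
\item[(G1)] All $mN$ vectors have norm at most $2$, and every $d\times m$ matrix formed by taking one vector from each block has operator norm at most $3$.
\item[(G2)] $\nu(K)\ge e^{-3208m}$.
\end{itemize}
By Gaussian concentration, a given vector or matrix violates (G1) with probability at most $e^{-d/2}$. There are $mN\le de^{a^2}$ vectors and $N^m\le e^{d/13000}$ matrices, so (G1) fails with probability at most $1/4$.

For (G2), intersect $B$ with the $mN$ slabs one at a time, and let $f_j$ be the fraction of the current $\nu$-mass removed by the $j$th slab. A point of $B$ lies outside a fresh slab with probability at most $\omega$. Hence $\E\sum_jf_j\le401m$, and $\sum_jf_j\le1604m$ with probability at least $3/4$. Under (G1), inequality \eqref{eq:one-slab} gives $f_j\le1/2$, and so $\nu(K)=\prod_j(1-f_j)\ge\exp(-2\sum_jf_j)$. The draw is therefore good with probability at least $1/2$.

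\paragraph{Separating it from an earlier body.}
Fix a body $K'$ that satisfies (G2). Our choice of $m$ ensures that $2^{-m}\nu(K')\ge e^{-\zeta/4}$. For each $i$, apply Claim~\ref{claim:block} to the $i$th block with $A=K'$. Apply it also, conditionally on the earlier blocks, with $A=K'\cap H_1\cap\cdots\cap H_{i-1}$, unless that set already has $\nu_{K'}$-mass below $2^{-m}$. With probability at least $1-2me^{-1/(2b)}$, we conclude that
\begin{equation}\label{eq:separate}
\nu_{K'}(H_i^+)\le\frac12\quad\text{for every }i,\qquad\text{and}\qquad\nu_{K'}(K)\le2^{-m}.
\end{equation}

Suppose that \eqref{eq:separate} holds and that the draw of $K$ is good. Let $r(x)\le m$ be the number of blocks with $x\notin H_i^+$. For any $y\in K$, each such block contains a vector $v$ with $|\langle v,x-y\rangle|\ge1/a$. By (G1), this forces $9|x-y|^2\ge r(x)/a^2$, and hence
\[
\mathsf{dist}(x,K)\ge\frac{\sqrt{r(x)}}{3a}\ge\frac{r(x)}{3a\sqrt m}.
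\]
The left side is $1$-Lipschitz and vanishes on $K$. By \eqref{eq:separate}, the mean of $r$ under $\nu_{K'}$ is at least $m/2$. It follows that $W_1(\nu_{K'},\nu_K)\ge\sqrt m/(6a)$.

\paragraph{Conclusion.}
Choose bodies $K_1,K_2,\ldots$ in turn. As long as fewer than $e^{1/(2b)}/(4m)$ have been chosen, a fresh draw has positive probability of being good and of satisfying \eqref{eq:separate} with respect to all of them. This produces
\[
Q\ge\frac{e^{1/(2b)}}{4m}\ge\frac{\exp(e^{a^2/16}/4)}{4d}
\]
bodies. The measures $\mu_i\coloneqq\nu_{K_i}$ are log-concave and supported in $B$, and (G2) gives $\mu_i\le e^d\nu$. They have all the stated properties.

\paragraph{Proof of Claim~\ref{claim:block}.}
If $|x|\ge(1-a^{-2})\sqrt d$ and $v\sim\mathcal N(0,I_d/d)$, then
\[
\Prob\big(|\langle v,x\rangle|>a+1/a\big)\ge\Prob\big(|\xi|>a+3/a\big)\ge\frac\omega{25}.
\]
The last step holds for large $a$, because the ratio of the middle term to $\omega$ tends to $e^{-3}>1/25$. By \eqref{eq:shell}, the points with smaller norm have $\nu_A$-mass at most $e^{-\zeta/4}\le1/4$.

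Let $A_j$ be the intersection of $A$ with the first $j$ slabs of $H^+$. Put $D_j\coloneqq\nu_A(A_{j-1}\setminus A_j)$ if $|v_j|\le2$, and $D_j\coloneqq0$ otherwise. Then $0\le D_j\le b$ by \eqref{eq:one-slab}. Conditionally on any past with $\nu_A(A_{j-1})>1/2$,
\[
\E D_j\ge\frac14\cdot\frac\omega{25}-e^{-d/2}\ge\frac\omega{200},
\qquad\text{and so}\qquad
\E e^{-D_j/b}\le1-\frac{\E D_j}{2b}\le e^{-\omega/(400b)}.
\]
Since the sets $A_j$ decrease, iterating over $j\le N$ gives
\[
\E\Big[\mathbf 1\{\nu_A(A_N)>1/2\}\,e^{-\sum_jD_j/b}\Big]\le e^{-1/b}.
\]
On the event inside the expectation, we have $\sum_jD_j<1/2$. Its probability is therefore at most $e^{-1/(2b)}$.

\end{document}
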